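# On Uniform Convolutions, Rough Manifolds, and the Spherical Maximal Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The local intrinsic dimension of a datum can be recovered from the rate at which its log density changes when noise is added to the data. Leung et al. (2025) proved this for Gaussian and for uniform noise, assuming a smooth manifold and a density that is continuous at the datum. We ask whether the two kinds of noise still agree at typical data points without these assumptions. The Gaussian formula always survives, but the uniform one depends on the dimension $d$ being measured. It holds almost everywhere for every $C^1$ submanifold and every $L^q$ density if and only if $d\ge3$ and $q>d/(d-1)$. To prove this, we extend Stein's spherical maximal theorem, with its full range of exponents, to graphs of small Lipschitz constant in any codimension. In contrast, Bourgain's circular maximal theorem does not extend. We construct a surface in $\mathbb R^3$, of class $C^{1,\alpha}$ for every $\alpha<1$, and a bounded density on it, for which the uniform formula fails at every point of the support.

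## 1 Introduction

Under the manifold hypothesis, data in $\mathbb R^D$ are drawn from a density $p$ on a submanifold $\mathcal M$ of much smaller dimension $d$. Let $\varrho(\cdot,\delta)$ be the convolution of $p$ with noise of scale $e^\delta$. The local intrinsic dimension (LID) at $x\in\mathcal M$ can be recovered through

$$d=D+\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho(x,\delta).\tag{1}$$

With Gaussian noise, this identity underlies FLIPD, the diffusion-based estimator of Kamkari et al. (2024). With noise uniform on a ball, its right-hand side is the quantity that Houle (2017) takes as the definition of LID. Leung et al. (2025) established both versions when $\mathcal M$ is smooth and $p$ is continuous and positive at $x$. The uniform version even appears to be the less demanding one, since they prove it without a moment condition.

The manifold hypothesis says little about regularity, however, and densities become discontinuous as soon as data are filtered. It is therefore natural to ask how rough $\mathcal M$ and $p$ can be before (1) fails at a typical datum. For Gaussian noise, Lebesgue's differentiation theorem gives a quick answer. For uniform noise, the derivative in (1) is carried by the boundary of a ball. We must then control $p$ on *all* small spheres about $x$, on a manifold that may have no second derivatives.

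We answer this question for every class $C^{1,\alpha}$ with $0\le\alpha<1$. When $d\ge3$, the roughness of the manifold costs nothing: even Lipschitz graphs with constant less than $1$ behave like Euclidean space. When $d=2$, roughness can destroy the formula completely.

## 2 Setup and Background

### 2.1 Setup and Notation

Write $k=D-d$. Adding a coordinate if necessary, we assume $k\ge1$. We call $\mathcal M\subset\mathbb R^D$ an *$L$-Lipschitz submanifold* if near each of its points it coincides, after a rigid motion, with the graph of an $L$-Lipschitz map $\mathbb R^d\to\mathbb R^k$. An embedded $C^1$ submanifold is $L$-Lipschitz for every $L>0$.

Densities on $\mathcal M$ are taken with respect to Hausdorff measure $\mathcal H^d$. We write $B(x,r)$ for open Euclidean balls, $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and $|A|$ for the Lebesgue measure of $A$. Let

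$$V(x,r):=\int_{\mathcal M\cap B(x,r)}p\,d\mathcal H^d .$$

The uniform convolution $\varrho_{\mathcal U}(x,\delta)$ is a constant multiple of $e^{-D\delta}V(x,e^\delta)$. We therefore say that *the uniform formula holds at $x$* if $V(x,\cdot)$ is positive and differentiable on some interval $(0,r_x)$ and

$$\lim_{r\to0}\frac{r\,\partial_rV(x,r)}{V(x,r)}=d.\tag{2}$$

For $u:\mathbb R^d\to\mathbb R^k$ and a locally integrable $f$, the corresponding objects in coordinates are

$$\phi(y):=(y,u(y)),\qquad \Phi(y,y'):=\|\phi(y)-\phi(y')\|^2,\qquad V_f(y,r):=\int_{\Phi(y,y')<r^2}f(y')\,dy'.$$

We write $\phi_u$ and $\Phi_u$ when several graphs are involved.

### 2.2 Gaussian Noise

We record why the Gaussian case presents no difficulty. Our proofs do not use this subsection. On any Lipschitz submanifold and for any density, the density theorem for rectifiable sets and Lebesgue's differentiation theorem (Mattila, 1995) give $V(x,r)\sim\omega_dp(x)r^d$ for $p$-almost every $x$. At such a point, $V(x,r)\le C_xr^d$ for all $r$. Integration by parts and dominated convergence then give

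$$D+\frac{\partial}{\partial\delta}\log\varrho_{\mathcal N}(x,\delta)=\frac{\int_0^\infty V(x,e^\delta s)\,(s^3-2s)\,e^{-s^2/2}\,ds}{\int_0^\infty V(x,e^\delta s)\,s\,e^{-s^2/2}\,ds}\longrightarrow d .$$

This argument never differentiates $V$, and it gives no information about (2).

## 3 Related Work

Seo et al. (2026) refine the Gaussian formula with a bias bound and a minimax rate, and Brosse and Dalalyan (2026) study Gaussian smoothing near boundaries. We know of no earlier treatment of (2) for general $L^q$ densities on $C^1$ or Lipschitz submanifolds.

When $\mathcal M$ is affine, $\partial_rV$ is an integral over a sphere. The spherical maximal operator on $\mathbb R^d$ is bounded on $L^q$ exactly when $q>d/(d-1)$, by Stein (1976) for $d\ge3$ and Bourgain (1986) for $d=2$. Versions with variable coefficients (Sogge and Stein, 1990; Sogge, 1991) require smooth families of hypersurfaces.

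The closest result without smoothness is due to Iosevich et al. (2019), who treat measures satisfying only a growth condition. Their bounds concern radii in $[1,2]$ and require the dimension of the measures to be large relative to $D$. Dependence on $D$ also appears in the related problem of finding intervals in pinned distance sets. There, Peres and Schlag (2000) require dimension above $(D+2)/2$, and Borges et al. (2025) obtain $7/4$ for $D=2$ and $12/5$ for $D=3$. Our question needs all small radii at once, and it needs to allow $d\ll D$.

Our proofs borrow several ideas.

- Proposition 1 is a Lipschitz version of the $L^2$ estimate of Hörmander (1973). Its proof loses a fixed constant at each of a few long steps between scales, as in Guth (2015). A related Fourier estimate for two Lipschitz graphs appears as Lemma 2.1 of arXiv:2612.45401, which we do not use.
- The summation over radii follows the Littlewood–Paley scheme of Duoandikoetxea and Rubio de Francia (1986), with martingale differences.
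- Theorem 3(i) uses Besicovitch sets, and Theorem 3(ii) is Stein's example repeated on a dense set.

## 4 Result Statements and Discussion

Our first result establishes the uniform formula without continuity of the density or of the tangent plane.

**Theorem 1.** *Let $d\ge3$, and let $\mathcal M\subset\mathbb R^D$ be a $d$-dimensional $L_0$-Lipschitz submanifold with $L_0<1$. Let $p\in L^q_{\rm loc}(\mathcal M)$ be a probability density, where $q>d/(d-1)$. Then, for $p$-almost every $x$, the function $V(x,\cdot)$ is continuously differentiable on some interval $(0,r_x)$, and*

$$\lim_{\delta\to-\infty}\frac{\partial}{\partial\delta}\log\varrho_{\mathcal U}(x,\delta)=d-D .$$

Continuous differentiability of $V(x,\cdot)$ is a hypothesis in Houle (2017), whereas here it is part of the conclusion. As in Leung et al. (2025), the result extends to unions.

**Corollary 1.** *Let $\mathcal M=\bigcup_j\mathcal M_j$ be a countable union in which each $\mathcal M_j$ is at positive distance from the union of the others. Let $p=\sum_j\pi_jp_j$ be a mixture in which each $(\mathcal M_j,p_j)$ satisfies the hypotheses of Theorem 1 with dimension $d_j\ge3$. Then the uniform formula holds, with limit $d_j$, at $p$-almost every point of $\mathcal M_j$.*

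Theorem 1 also has a purely geometric consequence, with no restriction on $D$.

**Corollary 2.** *Let $d\ge3$, and let $Z\subset\mathbb R^D$ be a countably $d$-rectifiable Borel set. For $\mathcal H^d$-almost every $x\in Z$, the pinned distance set $\{\|x-x'\|:x'\in Z\}$ contains an interval $[0,r_x)$ with $r_x>0$.*

These results rest on a maximal inequality. Given $0<\ell\le L$, consider a map $u:\mathbb R^d\to\mathbb R^k$ and a measurable set $E\subset\mathbb R^d$ such that

$$u\text{ is $L$-Lipschitz},\qquad \|u(y')-u(y)\|\le\ell\|y'-y\|\quad\text{for all }y\in E,\ y'\in\mathbb R^d.\tag{3}$$

**Theorem 2.** *Let $d\ge3$ and $d/(d-1)<q\le\infty$. There are $\eta_0\in(0,1/2]$ and $C<\infty$, depending only on $d,k,q$, with the following property. Suppose that (3) holds with $\ell L\le\eta_0$, and let $f\in L^q(\mathbb R^d)$. Then $V_f(y,\cdot)\in C^1(0,\infty)$ for almost every $y\in E$, and*

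$$\mathcal Sf(y):=\sup_{r>0}r^{1-d}|\partial_rV_f(y,r)|\qquad\text{satisfies}\qquad\|\mathcal Sf\|_{L^q(E)}\le C\|f\|_{q}.$$

The case $u=0$ is Stein's theorem. If $L\le\sqrt{\eta_0}$, we may take $\ell=L$ and $E=\mathbb R^d$, so the inequality holds locally on every $C^1$ submanifold.

Lastly, we show that each of the three thresholds in Theorem 1 is optimal.

**Theorem 3.**

*(i) There are a function $u:\mathbb R^2\to\mathbb R$, of class $C^{1,\alpha}$ for every $\alpha<1$, and a compact subset $Z$ of its graph with $\mathcal H^2(Z)>0$, such that every $x\in Z$ is the centre of arbitrarily small spheres disjoint from $Z$. For $p$ uniform on $Z$, the uniform formula fails at every point of $Z$. The same failure occurs for $d=1$ with $\mathcal M=\mathbb R$.*

*(ii) For $d\ge2$ and $\mathcal M=\mathbb R^d$, there is a density in $L^{d/(d-1)}$ for which the uniform formula fails everywhere.*

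*(iii) For every $d$ and every $L_0>1$, there is a $d$-dimensional $L_0$-Lipschitz submanifold of $\mathbb R^{2d+1}$ on which the uniform formula fails with positive probability, even though $p$ is constant.*

Thus, for any $0\le\alpha<1$ and $1\le q\le\infty$, **the uniform formula holds almost everywhere for all $d$-dimensional $C^{1,\alpha}$ submanifolds and all $L^q$ densities if and only if $d\ge3$ and $q>d/(d-1)$.** By Section 2.2, FLIPD with the exact score converges to the correct dimension almost everywhere in all the examples of Theorem 3.

The difference between $d\ge3$ and $d=2$ has a simple explanation. Stein's argument uses the nondegeneracy of the mixed Hessian

$$\nabla_y\nabla_{y'}\Phi=-2\big(I+\nabla u(y)^\top\nabla u(y')\big),$$

which contains only first derivatives of $u$. Bourgain's argument also needs circles to be curved. We will see that a $C^{1,\alpha}$-small perturbation can make their projections polygonal outside a set of small area.

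## 5 Proofs

### 5.1 Uniform Formula: Theorem 1 and Corollaries 1 and 2

We begin with an estimate for annuli, which is also used in Section 5.2.

**Claim 1.** *Assume (3), with $d\ge2$ and $\eta:=\ell L\le1/2$. For $y\in E$ and $0<r<r'$,*

$$\frac{V_1(y,r')-V_1(y,r)}{\omega_d\,(r'^d-r^d)}\in\Lambda_\eta:=\big[(1+\eta)^{-d/2},\,(1-\eta)^{-1}\big].$$

*Proof.* Fix a unit vector $\theta$, and let $\rho(s)=\Phi(y,y+s\theta)^{1/2}$. This function is Lipschitz. By (3), we have $s\le\rho(s)\le\sqrt{1+\eta}\,s$, and $|\rho\rho'-s|\le\eta s$ for almost every $s$. Hence

$$(1-\eta)\,(s^d)'\le(\rho^d)'\le(1+\eta)^{d/2}\,(s^d)'.$$

In particular, $\rho$ is strictly increasing. Integrate from $\rho^{-1}(r)$ to $\rho^{-1}(r')$, and then over $\theta$. ∎

*Proof of Theorem 1, assuming Theorem 2.* The statement is local and does not depend on the normalization of $p$. We may thus assume that $\mathcal M$ is the entire graph of an $L_0$-Lipschitz map, that $p\in L^q(\mathcal M)$, and that $q<2$. We use the following charts, constructed in Appendix A.

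**Claim 2.** *Let $L=2/(1-L_0^2)$ and $0<\ell\le1$. Up to a null set, $\mathcal M$ is covered by countably many sets of the following form. After a rigid motion, the set is $\phi(E)$, where $(u,E)$ satisfies (3), $E$ lies in an open ball $U\subset\mathbb R^d$, and $\mathcal M\cap(U\times\mathbb R^k)=\phi(U)$.*

Fix $0<\eta\le\eta_0$, take $\ell=\eta/L$, and consider one chart. Let

$$f=\mathbf 1_U\,(p\circ\phi)\sqrt{\det(I+\nabla u^\top\nabla u)}\in L^q(\mathbb R^d).$$

By the area formula, $V(\phi(y),r)=V_f(y,r)$ for $y\in E$ and small $r$. Theorem 2 therefore gives the asserted differentiability.

Let $g\ge0$ be continuous with compact support. By Theorem 2 and Claim 1, for almost every $y\in E$, all limit points of

$$\frac{\partial_rV_g(y,r)}{d\,\omega_d\,r^{d-1}}\qquad(r\to0)$$

lie in $g(y)\Lambda_\eta$. Choose such functions $g_n$ converging to $f$ in $L^q$. By Theorem 2, along a subsequence we have $g_n\to f$ and $\mathcal S(f-g_n)\to0$ almost everywhere on $E$. The statement about limit points therefore holds for $f$ as well.

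Integrating in $r$ shows that the limit points of $V_f(y,r)/(\omega_dr^d)$ also lie in $f(y)\Lambda_\eta$. Consequently, for $p$-almost every $x$, the limit points of $r\,\partial_rV/V$ lie in $[d/\gamma,\,d\gamma]$, where $\gamma=(1+\eta)^{d/2}/(1-\eta)$. Letting $\eta\to0$ along a sequence proves (2). ∎

*Proof of Corollary 1.* Small balls about a point of $\mathcal M_j$ meet no other component, and the factor $\pi_j$ cancels in (2). ∎

*Proof of Corollary 2.* Up to a null set, $Z$ is covered by countably many $C^1$ submanifolds (Federer, 1969, 3.2.29). By inner regularity, it suffices to treat a compact subset $Z$ of one of them with $\mathcal H^d(Z)>0$. Apply Theorem 1 to the uniform density on $Z$. For almost every $x\in Z$, it gives $\partial_rV(x,r)>0$ for all small $r$. If $\partial B(x,r)$ missed the compact set $Z$, then $V(x,\cdot)$ would be constant near $r$, a contradiction. ∎

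### 5.2 Maximal Inequality: Theorem 2

*Proof of Theorem 2.* The main ingredient is the following estimate, proved in Appendix A.

**Proposition 1.** *For every $\varepsilon>0$ there are $\eta_0\in(0,1/2]$ and $C$, depending only on $d,k,\varepsilon$, with the following property. Let $a,b:\mathbb R^d\to\mathbb R^k$ be $\ell$-Lipschitz and $L$-Lipschitz respectively, with $0<\ell L\le\eta_0$. For all unit cubes $Q,Q'$ and all real $\lambda$ with $|\lambda|\ge1$,*

$$\Big\|\int_{Q'}e^{i\lambda(y\cdot y'+a(y)\cdot b(y'))}f(y')\,dy'\Big\|_{L^2_y(Q)}\le C|\lambda|^{-d/2+\varepsilon}\|f\|_{L^2(Q')}.$$

Assume first that $q<2$, and set $\theta=2-2/q\in(0,1)$. The condition $q>d/(d-1)$ means that $\theta d/2>1$. Fix $\varepsilon>0$ with

$$c:=\theta d/2-1-\theta\varepsilon>0,$$

and take $\eta_0$ from Proposition 1.

*Step 1: decomposition.* For $j\in\mathbb Z$, let $Q_j^*(y)$ be the sevenfold concentric enlargement of the dyadic cube of side $2^{-j}$ containing $y$. Set

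$$A_jf(y)=2^{jd}\int_{Q_j^*(y)}|f|.$$

The operators $A_j$ are uniformly bounded on $L^2$. Moreover, $A_jf\le C\,Hf$, where $H$ is the Hardy–Littlewood maximal operator.

Let $\nu^f_{j,y}$ be the image of the measure $2^{jd}f\,\mathbf 1_{Q_j^*(y)}\,dy'$ under $y'\mapsto4^j\Phi(y,y')$. Since $\Phi(y,y')\ge\|y-y'\|^2$,

$$V_f(y,r)=2^{-jd}\,\nu^f_{j,y}\big([0,4^jr^2)\big)\qquad\text{for }0<r<3\cdot2^{-j}.\tag{4}$$

Choose a Schwartz function $\kappa_0$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $n\ge1$, let $\kappa_n(t)=2^n\kappa_0(2^nt)-2^{n-1}\kappa_0(2^{n-1}t)$. Define the sublinear operators

$$S_{j,n}f(y):=\|\kappa_n*\nu^f_{j,y}\|_\infty=\sup_{t}\Big|2^{jd}\int_{Q^*_j(y)}\kappa_n\big(t-4^j\Phi(y,y')\big)f(y')\,dy'\Big|,\qquad y\in E.$$

*Step 2: three estimates.* Since $\|\kappa_n\|_\infty\le C2^n$,

$$S_{j,n}f\le C2^nA_jf.\tag{5}$$

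Next, for $y\in E$, condition (3) gives

$$|\Phi(y,y')-\Phi(y,y'')|\le(1+\ell L)\big(\|y'-y\|+\|y''-y\|\big)\|y'-y''\|.$$

Since $\|\kappa_n'\|_\infty\le C4^n$, the function $\kappa_n(t-4^j\Phi(y,\cdot))$ is $C4^n2^j$-Lipschitz on $Q_j^*(y)$. Therefore, if $m\ge0$ and $g$ has mean zero on every dyadic cube of side $2^{-j-m}$,

$$S_{j,n}g\le C2^{2n-m}A_jg.\tag{6}$$

The third estimate is

$$\|S_{j,n}f\|_{L^2(E)}\le C2^{n(1-d/2+\varepsilon)}\|f\|_2.\tag{7}$$

For $n=0$ this follows from (5), so let $n\ge1$. Condition (3) is invariant under dilating the graph, so we may take $j=0$. Fourier inversion gives

$$S_{0,n}f(y)\le C\int_{2^{n-1}\le|\tau|\le2^{n+1}}\Big|\int_{Q_0^*(y)}e^{-i\tau\Phi(y,y')}f(y')\,dy'\Big|\,d\tau .$$

By Kirszbraun's theorem, $u|_E$ has an $\ell$-Lipschitz extension $a$ to $\mathbb R^d$. For $y\in E$,

$$\Phi(y,y')=\|\phi(y)\|^2+\|\phi(y')\|^2-2\big(y\cdot y'+a(y)\cdot u(y')\big).$$

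The first term does not affect the modulus of the inner integral. The second multiplies $f$ by a unimodular function.

Fix a unit dyadic cube $Q$, with enlargement $Q^*$. Apply Proposition 1, with $b=u$ and $\lambda=2\tau$, to each of the $7^d$ unit cubes in $Q^*$. The inner integral then has $L^2(E\cap Q)$ norm at most $C|\tau|^{-d/2+\varepsilon}\|f\|_{L^2(Q^*)}$. Minkowski's inequality in $\tau$, followed by summing squares over $Q$, proves (7).

*Step 3: differentiability.* By (5), $S_{j,n}$ has weak type $(1,1)$ with constant $C2^n$. Marcinkiewicz interpolation with (7) gives

$$\|S_{j,n}f\|_{L^q(E)}\le C2^{-cn}\|f\|_q.$$

Hence, for almost every $y\in E$, we have $\sum_nS_{j,n}f(y)<\infty$ for all $j$. At such a point, the series $\sum_n\kappa_n*\nu^f_{j,y}$ converges uniformly, and it converges to $\nu^f_{j,y}$ in distributions. This measure therefore has a continuous density bounded by $\sum_nS_{j,n}f(y)$. By (4), $V_f(y,\cdot)\in C^1(0,\infty)$ and

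$$r^{1-d}|\partial_rV_f(y,r)|\le2\sum_{n\ge0}S_{j,n}f(y)\qquad\text{for }2^{-j}\le r<2^{1-j}.\tag{8}$$

*Step 4: all radii.* Let $\mathbb E_j$ denote averaging over dyadic cubes of side $2^{-j}$, and let $\Delta_j=\mathbb E_{j+1}-\mathbb E_j$. For $2^{-j}\le r<2^{1-j}$, write

$$f=\mathbb E_jf+\sum_{m\ge0}\Delta_{j+m}f.$$

On $Q_j^*(y)$ we have $|\mathbb E_jf|\le A_jf(y)$. Claim 1 thus bounds the contribution of $\mathbb E_jf$ by $C\,Hf(y)$. To the remainder we apply (8). Its series converges in $L^q$, so (5) allows us to use sublinearity term by term. We obtain, almost everywhere on $E$,

$$\mathcal Sf\le C\,Hf+2\sum_{n,m\ge0}R_{n,m}f,\qquad R_{n,m}f:=\sup_jS_{j,n}\Delta_{j+m}f.$$

Since $A_j\Delta_{j+m}f\le2A_jf$, estimate (5) gives $R_{n,m}f\le C2^nHf$. For an $L^2$ bound, replace the supremum by an $\ell^2$ sum and use (6), (7), and $\sum_j\|\Delta_jf\|_2^2=\|f\|_2^2$. This yields

$$\|R_{n,m}f\|_{L^2(E)}\le C\min\big(2^{n(1-d/2+\varepsilon)},\,2^{2n-m}\big)\|f\|_2 .$$

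Interpolating once more,

$$\|R_{n,m}f\|_{L^q(E)}\le C\min\big(2^{-cn},\,2^{2n-\theta m}\big)\|f\|_q .$$

The sum of these constants over $m$ is at most $C(n+1)2^{-cn}$, which is summable in $n$. This proves the theorem for $q<2$.

For $q\ge2$, fix $q_0\in(d/(d-1),2)$. Differentiability follows from the case $q_0$ by truncating $f$ to large balls. Claim 1 bounds $\mathcal S$ on $L^\infty$, and interpolation completes the proof. ∎

### 5.3 Sharpness: Theorem 3

*Proof of Theorem 3(i).* If a sphere of radius $r$ about $x$ misses the compact support $Z$, then $\partial_rV(x,\cdot)$ vanishes near $r$. Arbitrarily small such spheres are therefore incompatible with (2). For $d=1$, take a nowhere dense compact set of positive length. All of its pinned distance sets are nowhere dense, as required.

Now let $d=2$. For a continuous $u:\mathbb R^2\to\mathbb R$, call $(P,N)$ an *$\epsilon$-trap* if $P\subset\mathbb R^2$ is compact, $N\subset\mathbb R^2$ is open, and for every $y\in P$ there is $r\in(0,\epsilon)$ such that

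$$\{y':\Phi_u(y,y')=r^2\}\subset N.$$

Traps persist under small uniform perturbations of $u$. Indeed, take $y_0\in P$ and its radius $r$. The function $\Phi_u(y_0,\cdot)^{1/2}$ is continuous and proper, so it is bounded away from $r$ on $\mathbb R^2\setminus N$. Moreover,

$$\big|\Phi_v(y,y')^{1/2}-\Phi_u(y_0,y')^{1/2}\big|\le\|\phi_u(y)-\phi_u(y_0)\|+2\|u-v\|_\infty.$$

The same radius thus works for $y$ near $y_0$ and $v$ near $u$. Compactness of $P$ gives a uniform tolerance.

In Appendix B we show that traps can be created by small perturbations.

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $u\in C_c^\infty(\mathbb R^2)$ satisfy $\|\nabla u\|_\infty\le1$, and let $0<\alpha<1$ and $\epsilon>0$. Then there are $v\in C_c^\infty(\mathbb R^2)$ with $\|v-u\|_{C^{1,\alpha}}<\epsilon$ and an $\epsilon$-trap $(P,N)$ for $v$ with $|N|<\epsilon$. Moreover, $|P\cap Q|\ge c_0|Q|$ for every $Q$ in some partition of $[0,1]^2$ into squares of side less than $\epsilon$.*

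Start from $u_0=0$. Apply the proposition repeatedly, with $\alpha_n=n/(n+1)$ and $\epsilon_n\le2^{-n-1}$, to obtain $u_n$ and $(P_n,N_n)$ for $n\ge1$. Choose each $\epsilon_n$ smaller than $2^{-n}$ times the tolerances of all earlier traps. The gradients remain bounded by $1/2$, and $u_n$ converges in $C^{1,\alpha}$, for every $\alpha<1$, to a function $u$. Every $(P_n,N_n)$ is an $\epsilon_n$-trap for $u$.

Let $P=\limsup_nP_n$ and $N=\bigcup_nN_n$. For each disc $B\subset(0,1)^2$,

$$|P\cap B|\ge\limsup_n|P_n\cap B|\ge c_0|B|.$$

By Lebesgue's density theorem, $P$ has full measure in the unit square. Since $|N|\le1/2$, there is a compact set $Z'\subset P\setminus N$ of positive area. The set $Z=\phi(Z')$ has the required property. ∎

The indicator of $\bigcup_{n\ge n_0}N_n$ tends to zero in $L^q$ as $n_0\to\infty$, for every $q<\infty$. Yet it equals $1$ on entire level sets of $\Phi(y,\cdot)$, of arbitrarily small radius, for almost every $y\in[0,1]^2$. So no circular maximal inequality with $q<\infty$ holds on this surface.

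*Proof of Theorem 3(ii).* Let $g(x)=\|x\|^{1-d}/\log(1/\|x\|)$ for $0<\|x\|<1/2$, with $g(0)=\infty$ and $g=0$ elsewhere. Then $g$ is lower semicontinuous and belongs to $L^1\cap L^{d/(d-1)}$. Its integral over any sphere through the origin is infinite.

Take $p$ proportional to $\sum_i2^{-i}g(\cdot-x_i)$, where $(x_i)$ is dense in $\mathbb R^d$. For any $x$ we have $V(x,r)=\int_0^rh(s)\,ds$, where $h(s)$ is the integral of $p$ over $\partial B(x,s)$. By Fatou's lemma, $h$ is lower semicontinuous. It is infinite at the dense set of radii $\|x-x_i\|>0$, so the difference quotients of $V(x,\cdot)$ tend to $+\infty$ there. ∎

*Proof of Theorem 3(iii).* Let $0<\gamma<1/4$. Define $(h_1,h_2):[0,\infty)\to\mathbb R^2$ to equal $(-t,\sqrt{\gamma-2t^2})$ for $t\le\gamma$, to equal $(t,0)$ for $t\ge1$, and to interpolate affinely in between. Set

$$u_*(y)=\Big(h_1(\|y\|)\frac{y}{\|y\|},\ h_2(\|y\|)\Big)\in\mathbb R^{d+1},$$

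extended continuously to $y=0$. We have $|h_1(t)|\le t$, $|h_1'|\le(1+\gamma)/(1-\gamma)$ and $|h_2'|\le C\sqrt\gamma$. Thus $u_*$ is $L_0$-Lipschitz when $\gamma$ is small.

Choose disjoint closed balls $\overline B(c_i,\rho_i)\subset(0,1)^d$ whose union is dense in the cube and has volume at most $1/2$. On the $i$-th ball, let

$$u(y)=(c_i,0)+\rho_i\,u_*\big((y-c_i)/\rho_i\big),$$

and elsewhere let $u(y)=(y,0)$. Making finitely many of these modifications gives an $L_0$-Lipschitz map, and $u$ is the uniform limit of those maps. Let $\mathcal M=\phi((0,1)^d)$, with constant density.

Suppose that $y\in(0,1)^d$ lies in none of the balls. For $\|\xi\|\le\gamma$,

$$\phi(c_i+\rho_i\xi)-\phi(y)=(c_i-y,\,c_i-y,\,0)+\rho_i\big(\xi,-\xi,\sqrt{\gamma-2\|\xi\|^2}\big).$$

The two summands are orthogonal, so the squared norm is $r_i^2:=2\|c_i-y\|^2+\gamma\rho_i^2$, independently of $\xi$. Hence $V(\phi(y),\cdot)$ jumps at each $r_i$. Every neighbourhood of $y$ meets infinitely many of the balls, and $\rho_i\to0$, so these jumps accumulate at $0$. ∎

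## 6 Conclusions and Future Work

Gaussian and uniform noise give the same LID for smooth data, but they tolerate different amounts of roughness. For $C^{1,\alpha}$ submanifolds with $\alpha<1$, we determined exactly which dimensions and integrability exponents guarantee that they agree almost everywhere.

Two borderline cases remain open. The first is Lipschitz constant exactly $1$, which lies between Theorem 1 and Theorem 3(iii). The second is that of $C^{1,1}$ surfaces. Our construction needs unbounded second derivatives, and we expect Bourgain's range $q>2$ to return when they are bounded. It would also be interesting to know whether the loss of $|\lambda|^\varepsilon$ in Proposition 1 is necessary.

## A Proofs for the Positive Results

*Proof of Claim 2.* Let $\mathcal M$ be the graph of $u_0$. For a linear map $T:\mathbb R^d\to\mathbb R^k$ with $\|T\|\le L_0$, let $\pi_T$ be the orthogonal projection onto its graph $G_T$. A chord $\xi=(h,\,u_0(y+h)-u_0(y))$ of $\mathcal M$ satisfies

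$$\xi\cdot(h,Th)\ge(1-L_0^2)\|h\|^2,\qquad \|\xi\|\le\sqrt2\,\|h\|,\qquad\|(h,Th)\|\le\sqrt2\,\|h\|.$$

Hence $\|\xi\|\le L\|\pi_T\xi\|$. It follows that $\pi_T|_{\mathcal M}$ is injective with closed image. The image is also open, by invariance of domain. So $\mathcal M$ is the graph of an $L$-Lipschitz map $u_T:G_T\to G_T^\perp$.

Let $T$ range over a countable dense subset of $\{\|T\|\le L_0\}$. For $m\in\mathbb N$, define the closed set

$$E_{T,m}=\big\{y\in G_T:\ \|u_T(y+h)-u_T(y)\|\le\ell\|h\|\text{ for all }h\in G_T\text{ with }\|h\|\le1/m\big\}.$$

By Rademacher's theorem, $\mathcal M$ has at almost every $x$ a tangent plane $G_{T'}$ with $\|T'\|\le L_0$. If $T$ is close enough to $T'$, then $\operatorname{dist}(x'-x,G_T)\le\frac\ell2\|x'-x\|$ for all $x'\in\mathcal M$ near $x$. Since $\ell\le1$, this implies $\pi_Tx\in E_{T,m}$ for some $m$.

Cover $G_T$ by countably many open balls $U$ of diameter at most $1/m$. Take $E=E_{T,m}\cap U$ and $u=u_T\circ\Pi$, where $\Pi$ is the nearest-point projection onto $\overline U$. As $\Pi$ is $1$-Lipschitz and fixes $U$, these charts have the stated properties. ∎

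*Proof of Proposition 1.* Let $K\ge2$ be an integer to be chosen, and put $\eta_0=1/K$. **All constants in this proof depend only on $d$ and $k$, and not on $K$.** Replacing $(a,b)$ by $(a/\ell,\ell b)$, we may assume that $a$ is $1$-Lipschitz and $b$ is $1/K$-Lipschitz. By conjugation, we may assume $\lambda\ge1$.

Let $\tilde a(y)=\lambda a(\Pi(y/\lambda))$, where $\Pi$ is the nearest-point projection onto $\overline Q$. This map is $1$-Lipschitz, and its range has diameter at most $\sqrt d\,\lambda$. For a cube $J\subset Q'$, define

$$F_J(y,z)=\int_Je^{i(y\cdot y'+z\cdot b(y'))}f(y')\,dy',\qquad(y,z)\in\mathbb R^d\times\mathbb R^k.$$

We measure these functions on thickenings of the graph of $\tilde a$. With $w_\rho(z)=\rho^{-k}(1+\|z\|/\rho)^{-k-1}$, let

$$I_\rho(J)=\iint|F_J(y,z)|^2\,w_\rho\big(z-\tilde a(y)\big)\,dz\,dy,\qquad I_0(J)=\int\big|F_J\big(y,\tilde a(y)\big)\big|^2\,dy.$$

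By rescaling $y$, it suffices to prove that $I_0(Q')\le C\lambda^{2\varepsilon}\|f\|_{L^2(Q')}^2$. We alternate two operations: thickening the graph and splitting the cube.

**Claim 3.** *If $J$ has side at most $K/\rho$ and $0\le\rho'\le\rho$, then $I_{\rho'}(J)\le C\,I_\rho(J)$.*

*Proof.* The set $b(J)$ lies within distance $\sqrt d/\rho$ of some point $b_J$. Fix a Schwartz function $\chi$ on $\mathbb R^k$ with $\hat\chi=1$ on $\overline B(0,\sqrt d)$. The function $z\mapsto e^{-iz\cdot b_J}F_J(y,z)$ is unchanged by convolution with $\rho^{-k}\chi(\cdot/\rho)$. By Cauchy–Schwarz,

$$|F_J(y,\cdot)|^2\le C\,|F_J(y,\cdot)|^2*w_\rho .$$

This proves the claim for $\rho'=0$. For $\rho'>0$, it remains to check that $w_{\rho'}*w_\rho\le Cw_\rho$.

At points with $\|z\|\le\rho$, use the bound $\|w_{\rho'}\|_1\|w_\rho\|_\infty\le C\rho^{-k}$. For $\|z\|>\rho$, split $\int w_{\rho'}(s)w_\rho(z-s)\,ds$ at $\|s\|=\|z\|/2$. In the inner region, $w_\rho(z-s)\le Cw_\rho(z)$. In the outer region, $w_{\rho'}(s)\le\rho'\|s\|^{-k-1}\le Cw_\rho(z)$. In both cases the remaining factor has bounded integral. ∎

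**Claim 4.** *If $J$ is partitioned into a grid of cubes $J'$ of side $1/\rho$, then $I_\rho(J)\le C\sum_{J'}I_\rho(J')$.*

*Proof.* Fix $z$, and let $W(y)=w_\rho(z-\tilde a(y))$. Since $\tilde a$ is $1$-Lipschitz,

$$W(y_1)\le\big(1+\|y_1-y_2\|/\rho\big)^{k+1}\,W(y_2)\qquad\text{for all }y_1,y_2.$$

Fix a nonzero even Schwartz function $\zeta\ge0$ on $\mathbb R^d$ with $\hat\zeta$ supported in $B(0,1/2)$, and let $\zeta_\rho=\rho^{-d}\zeta(\cdot/\rho)$. By the last inequality, $C^{-1}W\le W*\zeta_\rho\le CW$.

The product $F_{J'}(\cdot,z)\overline{F_{J''}(\cdot,z)}$ is integrable, and its Fourier transform is supported in the closure of $J'-J''$. If the two cubes do not touch, this set misses $B(0,1/\rho)$, so the convolution of the product with $\zeta_\rho$ vanishes. The two functions are then orthogonal with respect to the weight $W*\zeta_\rho$. Each cube touches at most $3^d$ cubes, so

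$$\int|F_J(y,z)|^2W(y)\,dy\le C\sum_{J'}\int|F_{J'}(y,z)|^2W(y)\,dy.$$

Integrating in $z$ proves the claim. ∎

Let $\Sigma_m=\sum_JI_{K^m}(J)$, where $J$ runs over the partition of $Q'$ into cubes of side $K^{-m}$. Claim 3 gives $I_0(Q')\le C\,\Sigma_0$. Claims 3 and 4, both with $\rho=K^{m+1}$, give

$$\Sigma_m\le C_0\,\Sigma_{m+1},\qquad C_0=C_0(d,k)\ge1.$$

We stop at $m=\lceil\log_K\lambda\rceil$, where $\rho=K^m\ge\lambda$. At this scale, $w_\rho(z-\tilde a(y))\le Cw_\rho(z-\tilde a(0))$ for all $y$ and $z$. Plancherel's theorem in $y$ then gives $I_\rho(J)\le C\|f\|^2_{L^2(J)}$, and so $\Sigma_m\le C\|f\|^2_{L^2(Q')}$. Altogether,

$$I_0(Q')\le C\,C_0^m\,\|f\|_{L^2(Q')}^2\le C\,C_0\,\lambda^{\log C_0/\log K}\,\|f\|_{L^2(Q')}^2 .$$

Choosing $K$ so that $\log C_0/\log K\le2\varepsilon$ completes the proof. ∎

## B Proof for the Two-Dimensional Counterexample

We first perturb a plane. We use Besicovitch's theorem that some null subset of $\mathbb R^2$ contains a full line in every direction (Mattila, 1995, Chapter 18). The union of its rational translates is still null. Hence there are open sets $G$ of arbitrarily small area which contain a dense family of parallel lines in every direction.

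**Claim 5.** *Let $0<\alpha<1$ and $0<\epsilon<1$. There are a smooth function $\psi$, compactly supported in $\{2<\|y\|<8\}$, with $\|\psi\|_{C^{1,\alpha}}<\epsilon$, and an open set $N_0\subset B(0,7)$ with $|N_0|<\epsilon$, such that $(\overline B(0,1),N_0)$ is a $6$-trap for $\psi$.*

*Proof.* We build a low plateau and tile it with spherical caps. Let $\mathcal A=\{3\le\|y'\|\le7\}$. Fix a smooth cutoff $\chi$ that equals $1$ on $\mathcal A$ and is compactly supported in $\{2<\|y'\|<8\}$. For small $\gamma>0$, let $\beta$ be a smooth $1$-periodic function with $\beta(t)=t^2$ for $|t|\le\frac12-\gamma$. Set

$$\psi(y')=\chi(y')\sqrt{h^2-\sigma^2\beta(y'_1/\sigma)-\sigma^2\beta(y'_2/\sigma)} .$$

The function $\sigma^2\beta(\cdot/\sigma)$ has $C^{1,\alpha}$ norm $O_\gamma(\sigma^{1-\alpha})$. Thus, for fixed $\gamma$ and $h>0$, the function $\psi$ is smooth for small $\sigma$ and tends to $h\chi$ in $C^{1,\alpha}$ as $\sigma\to0$. Choosing $h$ and then $\sigma<1$ small gives $\|\psi\|_{C^{1,\alpha}}<\epsilon$.

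For $m\in\mathbb Z^2$, let $R_m=\sigma\big(m+[-\frac12+\gamma,\frac12-\gamma]^2\big)$. With $G$ as above, define

$$Z_0=\Big(\mathcal A\cap\bigcup_mR_m\Big)\setminus G,\qquad N_0=\operatorname{int}(\mathcal A)\setminus Z_0 .$$

Then $Z_0$ is compact and $|N_0|\le|G|+C\gamma$. This is less than $\epsilon$ if $G$ and $\gamma$ are chosen small at the outset.

Fix $y$ with $\|y\|\le1$, so that $\psi(y)=0$. On $\mathcal A\cap R_m$ we have $\psi(y')^2=h^2-\|y'-\sigma m\|^2$. The quadratic terms in $y'$ therefore cancel:

$$\Phi_\psi(y,y')=2y'\cdot(\sigma m-y)+\|y\|^2-\|\sigma m\|^2+h^2 .$$

If $R_m$ meets $\mathcal A$, then $\|\sigma m\|>1$, so the right-hand side is a nonconstant affine function of $y'$. Its level line lies in $G$ for a dense set of levels. Hence the compact set $\Phi_\psi(y,Z_0\cap R_m)$ is nowhere dense.

Only finitely many $R_m$ meet $\mathcal A$, so there is $r\in(5,6)$ with $r^2\notin\Phi_\psi(y,Z_0)$. Since $|\psi|\le1$, any solution of $\Phi_\psi(y,y')=r^2$ satisfies $\sqrt{24}<\|y'-y\|<6$. It therefore lies in the interior of $\mathcal A$, and thus in $N_0$. ∎

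*Proof of Proposition 2.* Partition $[0,1]^2$ into squares $Q$ of side $s$ with centres $c_Q$. Let $l_Q$ be the first-order Taylor polynomial of $u$ at $c_Q$. Fix a smooth cutoff $\chi_0$ that equals $1$ on $B(0,1/4)$ and is compactly supported in $B(0,1/2)$. Define

$$\bar u=u+\sum_Q\chi_0\big((\cdot-c_Q)/s\big)\,(l_Q-u).$$

The difference $\bar u-u$ and its first and second derivatives are $O_u(s^2)$, $O_u(s)$ and $O_u(1)$ respectively. Hence $\|\bar u-u\|_{C^{1,\alpha}}=O_u(s^{1-\alpha})$. Fix $s<\epsilon$ for which this norm is less than $\epsilon/2$.

For each $Q$, choose a similarity $\Psi_Q$ of $\mathbb R^3$, of ratio $s/40$, that sends the origin to $(c_Q,u(c_Q))$ and the horizontal plane to the graph of $l_Q$. The balls $\Psi_Q(B(0,10))$ are disjoint, and the graph of $\bar u$ meets each of them in a flat disc. Replace this disc by the image under $\Psi_Q$ of the graph of $\psi$ over $B(0,10)$. Here $(\psi,N_0)$ comes from Claim 5, applied with a small parameter $\epsilon'$. The new piece stays inside the same ball.

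Let $\Theta_Q(\xi)$ be the horizontal projection of $\Psi_Q(\xi,\psi(\xi))$. This is a fixed invertible affine map plus a fixed vector times $\psi(\xi)$. For small $\epsilon'$, it is a smooth diffeomorphism of $\mathbb R^2$. The derivative of its inverse is bounded and $\alpha$-Hölder, uniformly as $\epsilon'\to0$. The modified surface is the graph of

$$v=\bar u+\sum_Qb_Q\,\psi\circ\Theta_Q^{-1},\qquad|b_Q|=\tfrac{s}{40}\sqrt{1+\|\nabla l_Q\|^2}.$$

Thus $v\in C_c^\infty(\mathbb R^2)$, and $\|v-\bar u\|_{C^{1,\alpha}}<\epsilon/2$ when $\epsilon'$ is small.

Let $P=\bigcup_Q\Theta_Q(\overline B(0,1))$ and $N=\bigcup_Q\Theta_Q(N_0)$. The spheres supplied by Claim 5 lie in $B(0,7)\subset\mathbb R^3$. Their images under $\Psi_Q$ therefore meet the graph of $v$ only in the piece inserted for $Q$, and they have radius less than $6s/40<\epsilon$. Hence $(P,N)$ is an $\epsilon$-trap for $v$, and $|N|<\epsilon$ for small $\epsilon'$.

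Finally, $\psi$ vanishes on $\overline B(0,1)$ and $\|\nabla l_Q\|\le1$, so $|P\cap Q|\ge\pi(s/40)^2/\sqrt2$. The proposition follows with $c_0=\pi/(1600\sqrt2)$. ∎
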